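# The Price of Averaging Half-Spaces in a Parallel Extragradient Method for Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso and Aphane proposed to solve $N$ variational inequalities by projecting onto one weighted average of $N$ separating half-spaces instead of selecting a farthest element. We determine what this averaging costs for unconstrained systems of Lipschitz pseudomonotone operators, with a constant anchor and anchoring parameters $\alpha_k\le 1/(k+1)$. For any weight vector, randomly permuted at each iteration, we find the exact worst-case order of the number of iterations needed to bring the largest residual below a small $\varepsilon$ in mean square. Equal weights need order $N\varepsilon^{-2}$. Random blocks of $b$ operators need order $\max\{N/b,\sqrt{Nb}\}\varepsilon^{-2}$, which is $N^{2/3}\varepsilon^{-2}$ for $b\approx N^{1/3}$. No weights prescribed independently of the problem improve the exponent $2/3$, even for linear monotone operators and arbitrary step lengths along the averaged normal. We also show that, if all operators share one Armijo exponent, as in the published method, convergence to a solution can fail for every non-Lipschitz modulus of continuity.

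**Keywords:** extragradient method; systems of variational inequalities; surrogate half-space; lower bound; random blocks; pseudomonotone

**MSC:** 65K15; 47J20; 68Q25; 90C33

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space. For a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$, we write $VI(C,A)$ for the set of $x^*\in C$ such that $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. We are concerned with the following problem; see [1,2].

**Problem 1.** *Given $N\ge2$ pseudomonotone operators $A_1,\dots,A_N$, find a point of $Sol=\bigcap_{i=1}^N VI(C,A_i)$.*

For one operator, Iusem and Svaiter [3] and Solodov and Svaiter [4] modified Korpelevich's extragradient method [5] by using a line search to find a half-space that separates the iterate from the solutions. For a system, the information from the $N$ operators must be combined. Hieu [6] computes one candidate per operator and keeps the farthest one.

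Jolaoso and Aphane [1] avoid this selection. From Armijo points $z_k^i$ and given weights $\beta_k^i$, they form the single half-space

$$D_k=\Big\{x\in H:\ \sum_{i=1}^N\beta_k^i\langle A_iz_k^i,x-z_k^i\rangle\le0\Big\},\tag{1}$$

project onto it, and then take a viscosity step. They give no rate of convergence, and their experiments use equal weights.

Averaged half-spaces are classical in convex feasibility. They occur in Pierra's extrapolated projection method [7] and in surrogate constraint methods [8,9]. The usual analysis bounds the squared step from below by the weighted mean of the squared residuals. In terms of the largest residual, this loses a factor $N$ against the farthest-element rule; compare [10].

The closest work on random weights is that of Necoara, Richtárik and Patrascu [11] and Necoara [12]. There, the gain from a random block is governed by a problem-dependent constant that reflects how far the normals are from being parallel. Oracle lower bounds for monotone problems, such as [13,14] and the recent finite-sum bound [15], concern one operator or a sum of operators. To our knowledge, it was not known whether prescribed weights in (1) can reduce the factor $N$ in the worst case.

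We answer this question for $C=H$, with a constant anchor in the viscosity step. Let $R$ bound the distances of the starting point and the anchor from a solution. Our contributions are as follows.

- We associate an explicit number $K(p)\in[N^{2/3},N]$ with each probability vector $p$. Suppose that the operators are Lipschitz, that $\alpha_k\le1/(k+1)$, and that $p$ is randomly permuted at each iteration. For $n\ge K(p)\log K(p)$, the worst-case expected squared residual of the best of $n$ iterates has exact order $K(p)R^2/n$.
- Equal weights give the largest value, $K=N$. Blocks of size $b$ give $K=\max\{N/b,\sqrt{Nb}\}$. Hence, beyond $b\approx N^{1/3}$, averaging more half-spaces increases the worst-case order of the number of iterations.
- For all prescribed weights, deterministic or random, and all $\alpha_k\to0$, we prove a lower bound of order $N^{2/3}R^2/n$ for large $n$. It allows arbitrary step lengths along the averaged normal.
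- With a shared Armijo exponent, deterministic weights bounded away from zero and the other hypotheses of [1], convergence holds for all systems with a given modulus of continuity exactly when that modulus is Lipschitz. In particular, [1, Theorem 1] does not hold as printed.

## 2. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. It satisfies

$$\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2,\qquad y\in D.\tag{2}$$

An operator $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We say that $A$ has modulus $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$. Logarithms are natural.

**Lemma 1** ([16])**.** *If $A:H\to H$ is continuous and pseudomonotone, then $Ax=0$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in H$. In particular, the zero set of $A$ is closed and convex.*

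**Lemma 2** ([17])**.** *Suppose that $\Gamma_k\ge0$ and $\Gamma_{k+1}\le(1-\alpha_k)\Gamma_k+\alpha_kb_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\limsup b_k\le0$. Then $\Gamma_k\to0$.*

Let $\Delta_N$ be the set of probability vectors in $\mathbb R^N$.

**Definition 1.** *For $p\in\Delta_N$, let $s(p)$ be the positive solution of*

$$Ns^2=\sum_{j=1}^N\min\{1,p_j^2/s^2\}.\tag{3}$$

*The price of $p$ is $K(p)=s(p)^{-2}$.*

The solution exists and is unique. Indeed, the left side of (3) increases from $0$ to $\infty$, while the right side is continuous, positive and nonincreasing.

**Lemma 3.**

(i) *$N^{2/3}\le K(p)\le N$ for all $p\in\Delta_N$.*

(ii) *If $p$ has $b$ entries equal to $1/b$, then $K(p)=\max\{N/b,\sqrt{Nb}\}$.*

(iii) *Let $b=\lceil N^{1/3}\rceil$. Put $p_j^*=\frac1{2b}+\frac1{2N}$ for $j\le b$ and $p^*_j=\frac1{2N}$ otherwise. Then $K(p^*)\le4N^{2/3}$.*

**Proof.** (i) Write $s=s(p)$. Since $\min\{1,t^2\}\le t$ for $t\ge0$, we have $Ns^2\le1/s$. If some $p_j\ge s$, then $Ns^2\ge1$. Otherwise $Ns^4=\sum p_j^2\ge1/N$, and again $Ns^2\ge1$.

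(ii) Equation (3) reads $Ns^2=\min\{b,1/(bs^2)\}$, so $s^2=\min\{b/N,(Nb)^{-1/2}\}$.

(iii) At $s=N^{-1/3}/2$, the right side of (3) is at least $N^{2/3}/b\ge N^{1/3}/2$, and the left side is $N^{1/3}/4$. Hence $s(p^*)\ge N^{-1/3}/2$. □

**Definition 2.** *A random sequence $(\beta_k)$ in $\Delta_N$ is prescribed if its law does not depend on the operators, the starting point or the anchor. This includes deterministic sequences fixed in advance. It is shuffled with profile $p$ if $\beta_k^i=p_{\pi_k(i)}$, where the $\pi_k$ are independent uniformly distributed permutations.*

## 3. Algorithm and Complexity Analysis

We work under the following assumption.

**Assumption 1.**

(A1) *$C=H$, and each $A_i$ is pseudomonotone and $L$-Lipschitz, where $L\ge1$.*

(A2) *There is $x^*\in Sol$ with $\|x_1-x^*\|\le R$ and $\|u-x^*\|\le R$.*

Here $x_1$ is the starting point and $u$ is the anchor. The residual $x-P_C(x-A_ix)$ of [1] now equals $A_ix$, so we measure accuracy by

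$$r(x)=\max_{1\le i\le N}r_i(x),\qquad r_i(x)=\|A_ix\|.$$

**Algorithm 1.**

**Initialization:** Choose $\sigma,\rho\in(0,1)$, numbers $\alpha_k\in[0,1)$ and weights $\beta_k\in\Delta_N$.

**Step 1.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\langle A_i(x_k-tA_ix_k),A_ix_k\rangle\ge\frac\sigma2\|A_ix_k\|^2\tag{4}$$

for all $i$ with $\beta_k^i>0$. Put $z_k^i=x_k-t_kA_ix_k$.

**Step 2.** Compute $w_k=P_{D_k}x_k$, with $D_k$ given by (1).

**Step 3.** Put $x_{k+1}=\alpha_ku+(1-\alpha_k)w_k$.

**Remark 1.** *This is [1, Algorithm 3] with $C=H$, $T_j=I$, $B_k=I$ and $\gamma f\equiv u$, except that we also allow zero weights and more general $\alpha_k$. All results of this section remain true, with the same proofs, if each operator runs its own search in (4).*

*For $C\ne H$, the published iteration can leave $C$ and become undefined. Take $H=\mathbb R$, $C=[0,\infty)$, $A_i\equiv1$, $x_1=1$ and $u=-1$. Then $x_2=-\alpha_1$, and the next Armijo test reads $-\alpha_1\ge\sigma\alpha_1^2/2$ for every exponent. Remark 2 gives a version for general $C$.*

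For $\beta\in\Delta_N$ and $y\in[0,\infty)^N$, put

$$q(\beta,y)=\frac{\sum_i\beta^iy_i^2}{\sum_i\beta^iy_i},$$

with $q=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives

$$q(\beta,y)\ge\sum_i\beta^iy_i.\tag{5}$$

The next two lemmas estimate the progress of one iteration.

**Lemma 4.** *Let Assumption 1 hold. Put $d_k=\|x_k-w_k\|$ and $a=\sigma\rho/(8L^2)$. Then $Sol\subset D_k$, $\|x_k-x^*\|\le R$, and*

$$d_k\ge a\,q\big(\beta_k,(r_i(x_k))_i\big).$$

**Proof.** Test (4) holds whenever $t\le1/(2L)$, so $t_k\ge\rho/(2L)$. For $\beta_k^i>0$, let $h^i(x)=\langle A_iz_k^i,x-z_k^i\rangle$. By Lemma 1, (4) and the Lipschitz condition,

$$h^i\le0\ \text{on }Sol,\qquad h^i(x_k)\ge\frac{\sigma\rho}{4L}r_i(x_k)^2,\qquad\|\nabla h^i\|\le2Lr_i(x_k).\tag{6}$$

Thus $Sol\subset D_k$, and $\|x_k-x^*\|\le R$ follows from (2) by induction.

Let $h=\sum_i\beta_k^ih^i$. If $\nabla h\ne0$, then $d_k=h(x_k)/\|\nabla h\|$, and (6) gives the claim. If $\nabla h=0$, then $h(x_k)=h(x^*)\le0$, so $q=0$. □

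**Lemma 5.** *Let $\beta^i=p_{\pi(i)}$, where $\pi$ is a uniformly distributed permutation. For every $y\in[0,\infty)^N$,*

$$\mathbb E\,q(\beta,y)^2\ge\frac{\max_iy_i^2}{4K(p)}.$$

**Proof.** We may assume that $y_1=\max_iy_i=1$. Put $\bar q=(\mathbb Eq^2)^{1/2}$ and $s=s(p)$. By (5),

$$\bar q\ge\frac1N\sum_iy_i\ge\frac1{N-1}\sum_{i\ne1}y_i.$$

Fix $j$ with $p_j>0$ and condition on $\pi(1)=j$. Then $q\ge p_j/\sum_i\beta^iy_i$. The conditional mean of this denominator is

$$p_j+\frac{1-p_j}{N-1}\sum_{i\ne1}y_i\le p_j+\bar q.$$

Jensen's inequality for $t\mapsto t^{-2}$ therefore yields

$$\bar q^2\ge\frac1N\sum_j\Big(\frac{p_j}{p_j+\bar q}\Big)^2.$$

If $\bar q\le s$, each fraction is at least $\frac12\min\{1,p_j/s\}$, so (3) gives $\bar q^2\ge s^2/4$. If $\bar q>s$, the same conclusion is immediate. □

Our lower bound will apply to every recursion of the form

$$x_{k+1}=\alpha_ku+(1-\alpha_k)\Big(x_k-\lambda_k\sum_{i=1}^N\beta_k^iA_i(x_k-t_k^iA_ix_k)\Big),\tag{7}$$

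where $\lambda_k\in\mathbb R$ and $t_k^i\in[0,1]$ are arbitrary. These numbers may depend on the operators and on the entire weight sequence. Algorithm 1 and all relaxations of its projection step have this form.

The construction combines a shift chain, in the tradition of [13,14], with a slow rotation, a standard difficult instance for extragradient methods [18]. The chain is placed in two operators that receive little weight, so crossing it requires long steps. Two rotations record these steps by growing in amplitude. The next lemma quantifies this growth.

**Lemma 6.** *For $s\in(0,1]$, $t\in[0,1]$ and $\lambda\in\mathbb R$, let $F_s(\lambda,t)=(1-\lambda ts^2)^2+\lambda^2s^2$. Then*

$$\min\{1,\lambda^2s^2\}\le3\log F_s(\lambda,t)+12s^2,\tag{8}$$

$$\log(1+|\lambda|)\le\tfrac12\log F_1(\lambda,t)+3\min\{1,|\lambda|\}.\tag{9}$$

**Proof.** Apply the Cauchy–Schwarz inequality to $1=(1-\lambda ts^2)+(ts)(\lambda s)$. This gives $F_s\ge(1+s^2)^{-1}$. Hence the right side of (8) is at least $9s^2$, which settles the case $s\ge1/3$.

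For $s<1/3$, the inequality $2|\lambda|\le2+\lambda^2/2$ gives

$$F_s\ge1-2|\lambda|s^2+\lambda^2s^2\ge(1-2s^2)(1+\lambda^2s^2/2).$$

Now (8) follows from $\log(1-2s^2)\ge-4s^2$ and $\log(1+y/2)\ge\frac13\min\{1,y\}$ for $y\ge0$.

Finally, $\sqrt{F_1}\ge\max\{1-|\lambda|,|\lambda|,2^{-1/2}\}$. Therefore

$$1+|\lambda|\le\sqrt{F_1}+2|\lambda|\le\sqrt{F_1}\,\big(1+3\min\{1,|\lambda|\}\big),$$

which implies (9). □

Put $\Lambda_n=-\sum_{k<n}\log(1-\alpha_k)$.

**Lemma 7.** *Let $R>0$, $s\in(0,1]$ and $n\ge1$, and suppose that*

$$\Lambda_n+\log(1/s)\le3ns^2.\tag{10}$$

*Fix two distinct indices $i_+,i_-$. There are linear, monotone, $1$-Lipschitz operators $A_1,\dots,A_N$ on a Euclidean space, with $Sol=\{0\}$, and points $x_1,u$ of norm at most $R$, with the following property. Whenever the numbers $\mu_k=\beta_k^{i_+}+\beta_k^{i_-}$ satisfy*

$$\sum_{k<n}\min\{1,\mu_k^2/s^2\}\le8ns^2,\tag{11}$$

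*every sequence (7) satisfies $\min_{k\le n}r(x_k)\ge R/(100s\sqrt n)$.*

**Proof.** *The operators.* Let $m=\lceil510ns^2\rceil+1$, and write

$$x=(\xi,\zeta,v,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^m\times\mathbb R.$$

Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and let $Sv=(0,v^{(1)},\dots,v^{(m-1)})$. Define

$$A_{i_\pm}x=\Big(sJ\xi,\ J\zeta,\ \frac{v-Sv}2,\ \frac{y\pm v^{(m)}}2\Big),$$

and $A_ix=(sJ\xi,0,0,0)$ for all other $i$.

On the last two factors, $A_{i_\pm}$ acts as $(I-U_\pm)/2$, where $U_\pm(v,y)=(Sv,\mp v^{(m)})$ is nonexpansive. Hence all the operators are monotone and $1$-Lipschitz. Their only common zero is $0$, and

$$r(x)\ge\max\{s\|\xi\|,\ \|\zeta\|,\ |v^{(m)}|/2\}.\tag{12}$$

Let $e\in\mathbb R^2$ be a unit vector and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Before scaling, take

$$x_1=(e,e,\mathbf 1,0),\qquad u=(0,0,\mathbf 1,0).$$

We claim that $r(x_\ell)\ge1/4$ for all $\ell\le n$. Suppose that $r(x_\ell)<1/4$ for some such $\ell$.

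*The recursion.* Put $\tau_k=\lambda_k\mu_k$ and $G=(I-S)/2$. Let $\bar t_k=\sum_i\beta_k^it_k^i$. Let $\tilde t_k$ be the weighted mean of $t_k^{i_+}$ and $t_k^{i_-}$, with weights $\beta_k^{i_\pm}/\mu_k$, and put $\tilde t_k=0$ if $\mu_k=0$. Both $\bar t_k$ and $\tilde t_k$ lie in $[0,1]$. Since $J^2=-I$, recursion (7) gives

$$\begin{aligned}
\|\xi_{k+1}\|^2&=(1-\alpha_k)^2F_s(\lambda_k,\bar t_k)\|\xi_k\|^2,\\
\|\zeta_{k+1}\|^2&=(1-\alpha_k)^2F_1(\tau_k,\tilde t_k)\|\zeta_k\|^2,\\
v_{k+1}&=\alpha_k\mathbf 1+(1-\alpha_k)\big(I-\tau_kG(I-\tilde t_kG)\big)v_k.
\end{aligned}\tag{13}$$

*The slow rotation.* By (12), $\|\xi_\ell\|\le1/s$. Thus (13) and (10) imply

$$\sum_{k<\ell}\log F_s(\lambda_k,\bar t_k)\le2\Lambda_n+2\log(1/s)\le6ns^2.$$

Summing (8), we obtain $\sum_{k<\ell}\min\{1,\lambda_k^2s^2\}\le30ns^2$. Since $|\tau_k|\le\max\{\lambda_k^2s^2,\mu_k^2/s^2\}$, condition (11) now gives

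$$\sum_{k<\ell}\min\{1,|\tau_k|\}\le38ns^2.\tag{14}$$

*The fast rotation.* By (12), $\|\zeta_\ell\|\le1$. Hence $\frac12\sum_{k<\ell}\log F_1(\tau_k,\tilde t_k)\le\Lambda_n\le3ns^2$. From (9) and (14),

$$\sum_{k<\ell}\log(1+|\tau_k|)\le117ns^2.\tag{15}$$

*The chain.* Put $g(z)=(1-z)/2$. By (13), $v_k=Q_k(S)\mathbf 1$ for the polynomials

$$Q_1=1,\qquad Q_{k+1}=\alpha_k+(1-\alpha_k)\big(1-\tau_kg(1-\tilde t_kg)\big)Q_k.$$

They satisfy $Q_k(1)=1$. Use the submultiplicative norm $\|\sum_jc_jz^j\|_*=\sum_j2^j|c_j|$. We have $\|g\|_*=3/2$, $\|1-\tilde t_kg\|_*\le3/2$ and $\|Q_k\|_*\ge1$. Consequently,

$$\|Q_{k+1}\|_*\le\big(1+\tfrac94|\tau_k|\big)\|Q_k\|_*\le(1+|\tau_k|)^3\|Q_k\|_*.$$

By (15), and because $510\log2>351$,

$$\|Q_\ell\|_*\le\exp(351ns^2)\le2^{m-1}.$$

The last coordinate of $S^j\mathbf 1$ is $1$ for $j<m$ and $0$ for $j\ge m$. Writing $Q_\ell=\sum_jc_jz^j$, we find

$$v_\ell^{(m)}=1-\sum_{j\ge m}c_j\ge1-2^{-m}\|Q_\ell\|_*\ge\frac12.$$

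Then (12) gives $r(x_\ell)\ge1/4$, a contradiction. This proves the claim.

*Scaling.* By (10), $ns^2\ge\max\{s^2,\frac13\log(1/s)\}\ge1/5$. Hence

$$\|u\|^2\le\|x_1\|^2=m+2\le530ns^2.$$

Multiply $x_1$ and $u$ by $R/\sqrt{530ns^2}$. By linearity, every sequence (7) and its residuals are multiplied by the same factor. The result follows because $4\sqrt{530}<100$. □

We can now prove the main results.

**Theorem 1.** *Let Assumption 1 hold, let $\alpha_k\le1/(k+1)$, and let the weights be shuffled with profile $p$. For every $n\ge1$, Algorithm 1 satisfies*

$$\mathbb E\min_{k\le n}r(x_k)^2\le\frac{16}{a^2}\cdot\frac{K(p)R^2}{n}.$$

**Proof.** By convexity of the squared norm and (2),

$$\|x_{k+1}-x^*\|^2\le\alpha_kR^2+\|x_k-x^*\|^2-d_k^2.$$

Sum over $n/2<k\le n$. The corresponding $\alpha_k$ add up to at most $1$, so $\sum_{n/2<k\le n}d_k^2\le2R^2$.

Since $\beta_k$ is independent of $x_k$, Lemmas 4 and 5 give

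$$\mathbb Ed_k^2\ge\frac{a^2}{4K(p)}\,\mathbb E\,r(x_k)^2.$$

There are at least $n/2$ indices in the sum. Thus the asserted bound holds for the average of $\mathbb E\,r(x_k)^2$ over these indices, and hence for the expected minimum. □

**Theorem 2.** *Let $R>0$, let the weights be prescribed, and let $K$ be given by any applicable case below:*

(a) *$K=K(p)$, if every $\beta_k$ is a rearrangement of $p$;*

(b) *$K=N$, if $\beta_k$ is deterministic and independent of $k$;*

(c) *$K=N^{2/3}$, with no further condition on the weights.*

*Suppose that*

$$\Lambda_n+\tfrac12\log K\le3n/K.\tag{16}$$

*Then there are linear, monotone, $1$-Lipschitz operators on a Euclidean space and points $x_1,u$ satisfying Assumption 1 such that, with probability at least $1/2$, every sequence (7) satisfies*

$$\min_{k\le n}r(x_k)\ge\frac R{100}\sqrt{\frac Kn}.$$

*Condition (16) holds for all large $n$ if $\alpha_k\to0$. It holds for all $n\ge K\log K$ if $\alpha_k\le1/(k+1)$.*

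**Proof.** Put $s=K^{-1/2}$, so that (16) is (10). By Lemma 7, it suffices to find two nonrandom indices for which (11) has probability at least $1/2$.

In case (b), take the two smallest weights. Then $\mu_k\le2/N$, so $\mu_k^2/s^2\le4s^2$, and (11) always holds.

In the other cases, put $\phi(t)=\min\{1,t^2/s^2\}$. We have $\sum_i\phi(\beta_k^i)\le Ns^2$ for every $k$. In case (a) this is (3). In case (c) it follows from $\phi(t)\le t/s$ and $1/s=Ns^2$.

Let $i_+,i_-$ be the two indices with the smallest values of $\mathbb E\sum_{k<n}\phi(\beta_k^i)$. These two values add up to at most $2ns^2$. Since $\phi(t+t')\le2\phi(t)+2\phi(t')$,

$$\mathbb E\sum_{k<n}\phi(\mu_k)\le4ns^2.$$

Markov's inequality gives (11) with probability at least $1/2$.

If $\alpha_k\to0$, then $\Lambda_n=o(n)$. If $\alpha_k\le1/(k+1)$, then $\Lambda_n\le\log n\le n/K+\log K$. These estimates prove the last two assertions. □

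For fixed parameters of Algorithm 1, let $e_n$ be the supremum of $\mathbb E\min_{k\le n}r(x_k)^2$ over all spaces, operators and points $x_1,u$ satisfying Assumption 1. Theorems 1 and 2 and Lemma 3 give the following.

**Corollary 1.** *Let $\alpha_k\le1/(k+1)$. For shuffled weights with profile $p$ and $n\ge K(p)\log K(p)$,*

$$\frac1{20000}\cdot\frac{K(p)R^2}n\le e_n\le\frac{16}{a^2}\cdot\frac{K(p)R^2}n.$$

*For $n\ge N^{2/3}\log N$, the infimum of $e_n$ over all prescribed weights has order $N^{2/3}R^2/n$, with constants depending only on $\sigma,\rho,L$. This order is attained by shuffling the profile $p^*$ of Lemma 3.*

Every entry of $p^*$ is at least $1/(2N)$. The standard argument for Halpern-type iterations [17,19] therefore shows that these weights retain strong convergence for every realization.

**Proposition 1.** *Let Assumption 1 hold, and let the $A_i$ be weakly sequentially continuous. Suppose that*

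$$\alpha_k\in(0,1),\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\inf_{k,i}\beta_k^i>0.\tag{17}$$

*Then Algorithm 1 converges strongly to $\bar x=P_{Sol}u$.*

**Proof.** The sequence is bounded by Lemma 4. With $\Gamma_k=\|x_k-\bar x\|^2$, inequality (2) gives $\Gamma_{k+1}\le(1-\alpha_k)\Gamma_k+\alpha_kb_k$, where

$$b_k=2\langle u-\bar x,x_{k+1}-\bar x\rangle-(1-\alpha_k)d_k^2/\alpha_k.$$

Suppose that $b_k\ge\delta>0$ along a subsequence. Along it, $d_k\to0$ and $x_{k+1}-x_k\to0$. Lemma 4, (5) and (17) also give $r(x_k)\to0$. A further subsequence converges weakly to some $\hat x$, and $\hat x\in Sol$ by weak sequential continuity. Hence $\delta\le2\langle u-\bar x,\hat x-\bar x\rangle\le0$, which is impossible. Thus $\limsup b_k\le0$, and Lemma 2 applies. □

**Remark 2.** *The proof of Theorem 1 uses only three properties of the affine functions in (6): $h^i\le0$ on the solution set, $h^i(x_k)\ge a_1r_i(x_k)^2$, and $\|\nabla h^i\|\le a_2r_i(x_k)$. It then applies with $a=a_1/a_2$. This gives the following extensions, where $x$ is the current iterate.*

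(i) *For general $C$, use the half-spaces of [20]. Put $t=1/(2L)$, $y^i=P_C(x-tA_ix)$, $r_i(x)=\|x-y^i\|$ and*

$$h^i(z)=\langle x-y^i-t(A_ix-A_iy^i),\,z-y^i\rangle.$$

*The projection inequality and pseudomonotonicity give $h^i\le0$ on $Sol$. The Lipschitz condition gives $a_1=1/2$ and $a_2=3/2$.*

(ii) *A $\kappa$-demicontractive mapping $T$ satisfies $\langle x-Tx,x-x^*\rangle\ge\frac{1-\kappa}2\|x-Tx\|^2$ at its fixed points $x^*$. It can be counted as one more constraint, with residual $\|x-Tx\|$ and*

$$h(z)=\langle x-Tx,z-x\rangle+\tfrac{1-\kappa}2\|x-Tx\|^2.$$

*With these half-spaces, Theorem 1 covers the full problem of [1] for Lipschitz operators and $M$ such mappings, with $N+M$ in place of $N$.*

(iii) *For closed convex sets $C_i$, the functions $h^i(z)=\langle x-P_{C_i}x,z-P_{C_i}x\rangle$ give the extrapolated projection step of [7], with $a=1$. Suppose that $\alpha_k=0$, $\bigcap_iC_i\neq\emptyset$, and $\max_i\operatorname{dist}(x,C_i)\ge\eta\operatorname{dist}(x,\bigcap_iC_i)$ for all $x$. For shuffled weights, (2) and Lemma 5 show that the expected squared distance contracts at least by the factor $1-\eta^2/(4K(p))$ per iteration.*

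**Remark 3.** *The restriction to prescribed weights in Theorem 2 is essential. Putting all the weight on a largest residual gives $q=r(x_k)$, and hence a bound independent of $N$. Theorem 2 also does not cover inertial or hybrid methods, which are not of the form (7). Its instance depends on $n$ and has $x_1\ne u$.*

## 4. Examples

**Example 1.** Suppose that each iteration averages a uniformly random block of $b$ operators. Only these operators need to be evaluated, each a bounded number of times. By Corollary 1, for small $\varepsilon$ the cost of achieving $e_n\le\varepsilon^2$ has the orders shown in Table 1.

**Table 1.** Worst-case cost in units of $R^2/\varepsilon^2$, up to constants depending on $\sigma,\rho,L$.

| Block size | Iterations | Operator evaluations |
|---|---|---|
| $1$ | $N$ | $N$ |
| $N^{1/3}$ | $N^{2/3}$ | $N$ |
| $N^{1/2}$ | $N^{3/4}$ | $N^{5/4}$ |
| $N$ (equal weights) | $N$ | $N^2$ |

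The next example shows that the Lipschitz assumption cannot be dropped when the Armijo exponent is shared.

**Example 2.** Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. Fix $\sigma,\rho$ and deterministic sequences satisfying (17). We construct monotone operators on $\mathbb R$, all with modulus $\omega$, for which $Sol=(-\infty,-1]$ but Algorithm 1 converges to $0$.

For $x\in\mathbb R$ and $\delta>0$, define

$$\psi_{x,\delta}(z)=\omega\big(\min\{\max\{z-x+\delta,0\},\delta\}\big).$$

This function is nondecreasing and has modulus $\omega$, because $\omega$ is subadditive. It vanishes for $z\le x-\delta$ and equals $\omega(\delta)$ for $z\ge x$.

Take $A_2=\dots=A_N=\psi_{0,1}$, $u=0$, $x_1=1$ and $\delta_0=1$. Given $x_k>0$, choose $\delta_k>0$ so small that

$$\delta_k\le\alpha_kx_k,\qquad\omega(\delta_k)<\frac\sigma2\,\omega(\delta_{k-1}),\qquad\frac{\omega(1)\delta_k}{\omega(\delta_k)}<x_k.\tag{18}$$

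Put $\psi_k=\psi_{x_k,\delta_k}$, and define $x_{k+1}$ by one iteration of Algorithm 1 with $\psi_k$ as the first operator. The search terminates by continuity.

For the first operator, test (4) reads

$$\psi_k\big(x_k-t\omega(\delta_k)\big)\ge\frac\sigma2\,\omega(\delta_k).$$

It forces $t_k<\delta_k/\omega(\delta_k)$. All operator values are at most $\omega(1)$, so (18) places every $z_k^i$ in $(0,x_k)$. The values at these points are positive by (4). Therefore $w_k$ is a convex combination of the $z_k^i$, and

$$0<x_{k+1}<(1-\alpha_k)x_k\le x_k-\delta_k.\tag{19}$$

Now set $A_1=\sup_k\psi_k$. This function is nondecreasing, has modulus $\omega$, and vanishes on $(-\infty,0]$. On $(-\infty,x_k]$, the functions $\psi_j$ with $j<k$ vanish by (19), while

$$\sup_{j>k}\psi_j\le\omega(\delta_{k+1})<\frac\sigma2\,\omega(\delta_k).$$

Hence, on this half-line, $A_1$ and $\psi_k$ are at least $\frac\sigma2\omega(\delta_k)$ at the same points, and they agree at those points. Replacing $\psi_k$ by $A_1$ thus leaves iteration $k$ unchanged.

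So $(x_k)$ is the sequence generated for $A_1,\dots,A_N$. By (19) and $\sum\alpha_k=\infty$, it converges to $0\notin Sol=(-\infty,-1]$.

**Theorem 3.** *Fix $N\ge2$, a modulus $\omega$, numbers $\sigma,\rho\in(0,1)$ and deterministic sequences satisfying (17). Let $C=H$. For Algorithm 1 with the shared search, the following are equivalent.*

(i) *For every $H$, all $x_1,u$, and every solvable system of pseudomonotone, weakly sequentially continuous operators with modulus $\omega$, the iterates converge strongly to a solution.*

(ii) *$\sup_{t>0}\omega(t)/t<\infty$.*

**Proof.** Proposition 1 shows that (ii) implies (i). If (ii) fails, concavity gives $\omega(t)/t\to\infty$ as $t\downarrow0$, and Example 2 contradicts (i). □

**Remark 4.** *Example 2 satisfies all hypotheses of [1, Theorem 1]. The gap in that proof occurs just after its equation (28). There, the last rejected trial step is taken to fail the Armijo test for every $i$, although it need only fail for one. Example 2 does not apply when each operator has its own search. Theorem 2 applies to both versions.*

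## 5. Conclusions

For unconstrained Lipschitz systems with a constant anchor, we determined the worst-case cost of projecting onto an averaged half-space. Equal weights cost a factor $N$ relative to selecting the largest residual. Random weights reduce this factor to $N^{2/3}$, and no prescribed weights or step lengths in (7) reduce its order further. With a shared line search, the Lipschitz condition cannot be replaced by any weaker modulus.

The weights that attain the exponent $2/3$ are random. For deterministic time-dependent weights, our results place the optimal exponent between $2/3$ and $1$, and we leave its value open.
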